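# The Exact Heavy-Traffic Trade-off Between Anchorage Capacity and Berthing Tardiness in a Tidal Channel with Many Draft Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vessel that cannot pass a tidal channel at its planned time can pass earlier and wait at a staging anchorage, or pass later and berth late. We determine the optimal trade-off between these options for the incoming lane of the model of Jia, Li, and Xu (2019). We assume Poisson berth plans, $m$ identical anchorages, nonbinding arrival times and deadlines, and $K$ equally frequent draft classes whose nested windows cover fractions $1/K,2/K,\dots,1$ of a periodic tide. A fraction $\varepsilon$ of requests, polynomially smaller than the reciprocal of the tidal period, may be refused. In a heavy-traffic limit with $K\to\infty$, the least mean tardiness with $m=\sigma G(-z)$ anchorages is asymptotic to $\sigma G(z)$ for each fixed $z$. Here $G(z)=\mathbb E(z+N)^+$ for a standard normal $N$, and at full load $\sigma=\ln K/(2\sqrt2\pi\varepsilon)$. In the same regime we obtain the optimal scheduling cost, show that the Lagrangian bound with a single explicit multiplier is asymptotically exact, and give an algorithm that asymptotically attains it.

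*Keywords:* port operations; navigation channels; anchorage areas; heavy traffic; random matching; Lagrangian relaxation

## 1 Introduction

In a tidal port, a deep vessel can use the navigation channel only near high water, and it competes for those slots with all shallower vessels. Staging anchorages in the terminal basin relieve this competition, because a vessel can take an early slot and wait inside. A port therefore needs to know how much tardiness a given number of anchorages can remove.

Channel scheduling under tides has been studied by Kelareva et al. (2012), Lalla-Ruiz, Shi, and Voß (2018), and Corry and Bierwirth (2019), among others. Jia, Li, and Xu (2019) introduce limited anchorage capacity. They prove that the resulting problem is strongly NP-hard even with incoming vessels only, and they develop a Lagrangian heuristic. They assess the value of anchorages and the quality of their bound by experiment. In this paper, we answer both questions analytically for random berth plans in heavy traffic.

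Heavy-traffic control with finite buffers and rejections has been solved for a fixed number of classes that share one server freely (Atar and Shifrin 2014). A tidal channel has a separate capacity constraint at each draft. When many of these constraints are nearly tight, scheduling becomes a random matching problem in the plane of time and draft.

Orders of magnitude for such matchings are classical (Ajtai, Komlós, and Tusnády 1984). Without anchorages, a vessel can move only to a later time and deeper water. This is the up-right matching of Karp, Luby, and Marchetti-Spaccamela (1984), whose order was found by Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989). Matchings that are one-sided in only one coordinate arise in Shor (1986, 1991), again with bounds up to constant factors.

Exact constants are more recent. For squared Euclidean distance, the constant was predicted by Caracciolo et al. (2014) and proved by Ambrosio, Stra, and Trevisan (2019). Otto, Palmieri, and Wagner (2025) and Cheng et al. (2026) develop sharp asymptotics connected with min-max matching. The work closest to ours in method is Armegioiu et al. (2026), who characterize the constant for powers of the Euclidean distance by a variational problem for martingales. We too control a martingale across spatial scales. Our problem has two hard constraints that Euclidean matching lacks: no vessel may be sent to shallower water, and the anchorage limit must hold at every time.

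We make two contributions. First, we find the trade-off between anchorages, tardiness, and refused requests in closed form. To our knowledge, neither the shape of this trade-off nor its constant was known. Second, we show that in the same regime the Lagrangian relaxation of Jia, Li, and Xu has a vanishing relative gap, and that linear programming followed by flow rounding is asymptotically optimal.

Section 2 defines the problem and states the theorems. Section 3 derives them from a lower bound and an upper bound. Section 4 discusses the value of anchorages, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Problem Definition and Main Results

Time is divided into slots $t=1,\dots,T$, and at most one vessel enters the channel in each slot. Slot $t$ has a water level $k(t)\in\{1,\dots,K\}$. The level has period $D$ and takes each value $D/K$ times per period, in any order. The horizon $T$ is a multiple of $D$.

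Vessel $i$ has a draft class $k_i$ and a planned slot $B_i$, which is the entry slot that would bring it directly to its berth on time. A *schedule* either refuses the vessel or gives it its own slot $t_i$ with $k(t_i)\ge k_i$. If $t_i<B_i$, the vessel holds an anchorage during $t_i,\dots,B_i-1$. Summing over served vessels, define the total tardiness and total staging time

$$L=\sum_i(t_i-B_i)^+,\qquad S=\sum_i(B_i-t_i)^+,$$

and let $U$ be the number of refused vessels. A schedule is *feasible* if at most $m$ vessels hold anchorages at any time. Individual anchorages can then be assigned by interval coloring.

Problem **P** is to minimize $C_1L+C_0U$ over feasible schedules. It is the model of Jia, Li, and Xu with incoming vessels only, common penalties, unit travel times in the basin, and nonbinding arrival times and berthing deadlines.

The numbers of vessels with each class and planned slot are independent Poisson variables of mean $\rho/K$. Thus $\rho$ is the load at every draft. The scheduler sees the whole plan. Let $d^*(m,\varepsilon)$ be the infimum of $\mathbb EL/T$ over all horizons and all possibly randomized rules that produce feasible schedules with $\mathbb EU\le\varepsilon T$.

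Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$G(z)=\varphi(z)+z\Phi(z),\qquad H(z)=\frac{\varphi(z)}{\Phi(-z)},\qquad \kappa=\frac1{2\sqrt2\,\pi}.$$

Define $\theta$, $\sigma$, and $z$ by

$$\theta=\frac{1-\rho}{\varepsilon},\qquad \sigma=\frac{\kappa\ln K}{\varepsilon}\cdot\frac{\ln(1+\theta)}{\theta},\qquad m=\sigma G(-z),\tag{1}$$

where the last factor in $\sigma$ equals $1$ at $\theta=0$. We consider sequences of systems with the following properties:

(i) $K\to\infty$.

(ii) $\varepsilon\le D^{-1-\eta}$ for a fixed $\eta\in(0,1)$.

(iii) $\theta$ converges in $(-1,\infty)$, and $z$ converges in $\mathbb R$.

There is no lower limit on $\varepsilon$. Since $\rho\to1$, averages per slot and per vessel agree asymptotically.

**Theorem 1** *Under (i)–(iii),*

$$d^*(m,\varepsilon)=(1+o(1))\,\sigma G(z).$$

The prices that support this trade-off are

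$$\lambda=\frac{\Phi(z)}{\Phi(-z)},\qquad c=\frac{\kappa H(z)\ln K}{\varepsilon(\varepsilon+1-\rho)}.\tag{2}$$

**Theorem 2** *Assume (i)–(iii) and $C_0/C_1=(1+o(1))c$. Let $T\to\infty$ in each system. The upper and lower limits of the expected value per slot of each of the following are*

$$(1+o(1))\big(C_0\varepsilon+C_1\sigma G(z)\big):$$

*(a) the optimal cost of problem **P**;*

*(b) the Lagrangian bound in which every anchorage constraint has multiplier $\lambda C_1$;*

*(c) the cost of the schedule found by the algorithm of Section 3.2.*

**Remark 1** The auxiliary quantities $\varepsilon$ and $z$ can be recovered from the data of problem **P**. Put $a_0=\sqrt{\kappa(C_0/C_1)\ln K}$. Suppose that $K\to\infty$, that $C_0/C_1\ge D^{2+3\eta}$, that $m/a_0$ has a positive finite limit, and that $\vartheta=(1-\rho)C_0/(C_1a_0)$ has a finite limit. With $\varepsilon=ra_0C_1/C_0$, equations (1) and $c=C_0/C_1$ become

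$$r(r+\vartheta)=H(z),\qquad \frac m{a_0}=G(-z)\int_0^1\frac{dy}{r+\vartheta y}.$$

The positive root $r$ of the first equation increases with $z$. The right side of the second therefore decreases from $\infty$ to $0$. So there is a unique solution, and Theorem 2 applies.

## 3 Lagrangian Relaxation and Flow Rounding

### 3.1 The Lagrangian Lower Bound

Relaxing all anchorage constraints with the multiplier $\lambda C_1$ gives the bound

$$\min\{C_1L+\lambda C_1S+C_0U\}-\lambda C_1mT,\tag{3}$$

where the minimum is over all schedules, feasible or not. This is an assignment problem.

**Lemma 1** *Under (i)–(iii),*

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\min\{L+\lambda S+cU\}\ \ge\ \sigma H(z)+c\varepsilon-o(\sigma).$$

### 3.2 The Upper Bound Algorithm

Form a network with nodes $(t,k)$. The supply at $(t,k)$ is the number of class-$k$ vessels planned for slot $t$, minus one if $k(t)=k$. A horizontal arc from $(t,k)$ to $(t+1,k)$ carries a flow $f_{tk}$ of either sign. A vertical arc from $(t,k)$ to $(t,k+1)$, for $0\le k\le K$, carries a nonnegative flow. All nodes with $k=0$ or $k=K+1$ are merged into one outside node.

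Let $L(f)=\sum f_{tk}^+$, and let $U(f)$ be the total flow leaving level $K$ upward. Call $f$ *admissible* if $\sum_kf_{tk}^-\le m-K$ for every $t$, where $x^-=\max\{-x,0\}$.

**Lemma 2** *An admissible flow $f$ yields a random feasible schedule with $\mathbb EL\le L(f)$ and $\mathbb EU\le U(f)$. One minimum-cost flow computation yields a feasible schedule of cost at most $C_1L(f)+C_0U(f)$.*

The algorithm minimizes $C_1L(f)+C_0U(f)$ over admissible flows, which is a linear program, and applies Lemma 2. Its running time is polynomial in $T$ and the size of the data.

**Lemma 3** *Under (i)–(iii), for large $K$ there are a horizon $T_0$ and a choice of admissible flow $f$ for each berth plan on that horizon such that*

$$\mathbb EU(f)\le\varepsilon T_0,\qquad \mathbb EL(f)\le\big(\sigma G(z)+o(\sigma)\big)T_0.$$

### 3.3 Proofs of the Theorems

The definitions give $G(z)+\lambda G(-z)=H(z)$, and hence

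$$\sigma H(z)-\lambda m=\sigma G(z).\tag{4}$$

Lemmas 2 and 3 give the upper bound in Theorem 1. For the lower bound, any rule can be repeated on consecutive horizons, so we may take $T$ arbitrarily large. A feasible schedule has $S\le mT$. Lemma 1 and (4) then give $\mathbb EL/T\ge\sigma G(z)-o(\sigma)$ whenever $\mathbb EU\le\varepsilon T$.

In Theorem 2, the quantities are ordered as (b) $\le$ (a) $\le$ (c), and $c\varepsilon$ has order $\sigma$. Lemma 1, (3), and (4) bound (b) from below. Concatenating the flows of Lemma 3, and refusing the vessels in the last incomplete block, bounds (c) from above. ∎

## 4 The Value of Anchorage Capacity

Table 1 evaluates the limiting curve. Its slope is $-\lambda$, so the Lagrangian multiplier is the marginal value of an anchorage along the curve.

Table 1: The limiting trade-off.

| $z$ | Anchorages $m/\sigma$ | Tardiness $d^*/\sigma$ | Marginal value $\lambda$ |
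|---|---|---|---|
| 2 | 0.008 | 2.008 | 43.0 |
| 1 | 0.083 | 1.083 | 5.30 |
| 0 | 0.399 | 0.399 | 1.00 |
| −1 | 1.083 | 0.083 | 0.189 |
| −2 | 2.008 | 0.008 | 0.023 |

The first anchorages are by far the most valuable. As $m/\sigma\to0$ along the curve, tardiness grows like $\sigma\sqrt{2\ln(\sigma/m)}$. Since $d^*$ is nonincreasing in $m$, Theorem 1 implies $d^*(0,\varepsilon)/\sigma\to\infty$. Thus any fixed positive multiple of $\sigma$ anchorages reduces tardiness by a factor that is unbounded in $K$.

The formula also shows how capacity losses enter. The scale $\sigma$ is $\kappa\ln K$ divided by the logarithmic mean of the refusal rate $\varepsilon$ and the rate $\varepsilon+1-\rho$ of unused slots.

## 5 Conclusions

For Poisson incoming traffic that nearly fills a tidal channel at each of many drafts, the optimal trade-off between anchorages and tardiness is a pair of normal loss functions with an explicit scale. One constant anchorage price gives an asymptotically exact bound.

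The results are asymptotic. They concern large anchorage areas, carry no rate of convergence, and assume that the berth plan is known in advance. Outgoing vessels, binding deadlines, and schedules with limited look-ahead remain to be analyzed.

## References

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. *Combinatorica* 4:259–264.

Ambrosio L, Stra F, Trevisan D (2019) A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173:433–477.

Armegioiu V, Goldman M, Grotto F, Trevisan D (2026) Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

Atar R, Shifrin M (2014) An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. arXiv:1412.6775.

Bobkov SG (1997) An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25:206–214.

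Caracciolo S, Lucibello C, Parisi G, Sicuro G (2014) Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E* 90:012118.

Cheng X, Otto F, Palmieri M, Wachtel A (2026) A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

Corry P, Bierwirth C (2019) The berth allocation problem with channel restrictions. *Transportation Science* 53(3):708–727.

Courant R, Hilbert D (1953) *Methods of Mathematical Physics*, Vol. I (Interscience, New York).

Jia S, Li C-L, Xu Z (2019) Managing navigation channel traffic and anchorage area utilization of a container port. *Transportation Science* 53(3):728–745.

Karp RM, Luby M, Marchetti-Spaccamela A (1984) A probabilistic analysis of multidimensional bin packing problems. *Proc. 16th ACM Symposium on Theory of Computing*, 289–298.

Kelareva E, Brand S, Kilby P, Thiébaux S, Wallace M (2012) CP and MIP methods for ship scheduling with time-varying draft. *Proc. 22nd International Conference on Automated Planning and Scheduling*, 110–118.

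Lalla-Ruiz E, Shi X, Voß S (2018) The waterway ship scheduling problem. *Transportation Research Part D* 60:191–209.

Leighton T, Shor P (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9:161–187.

Otto F, Palmieri M, Wagner C (2025) On minimizing curves in a Brownian potential. arXiv:2503.12471.

Rhee WT, Talagrand M (1988) Exact bounds for the stochastic upward matching problem. *Transactions of the AMS* 307:109–125.

Shor PW (1986) The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6:179–200.

Shor PW (1991) How to pack better than Best Fit: Tight bounds for average-case on-line bin packing. *Proc. 32nd IEEE Symposium on Foundations of Computer Science*, 752–759.

## Appendix A: Common Tools

### A.1 Scaling and Refinement Steps

Put $\ell=\ln K$, $a=\kappa\ell/\varepsilon$, and $b=\kappa\ell/\varepsilon^2$. For large $K$,

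$$a=\varepsilon b,\quad a^2=\kappa\ell b,\quad b\ge D^{2+2\eta},\quad K\le D=o(a),\quad \frac\sigma a=\int_0^1\frac{dy}{1+\theta(1-y)}.$$

Represent a class-$k$ vessel planned for slot $t$ by an independent uniform point in the box $((t-1)/b,t/b]\times((k-1)/K,k/K]$. The points form a Poisson process of intensity $\rho b$. A *row* is the horizontal strip of one class. We write $N(R)$ for the number of points in $R$ and $|R|$ for its area.

A quantity is *negligible* if it is $o(\ell^{-C})$ for every $C$. The parameters $\delta,\gamma,M$ below are fixed before $K\to\infty$.

Both bounds use recursive subdivision, in the tradition of Ajtai, Komlós, and Tusnády (1984). A *step* cuts a rectangular cell $R$ into a grid of congruent children and reveals their counts. For a rectangle $R'$ made of children, let

$$n(R')=N(R')-N(R)|R'|/|R|.$$

The step is *regular* if $|n(R')|\le10\sqrt{\ell b|R'|}$ for all such $R'$. It is *calm* if $|n(R')|\le\ell^{1/10}\sqrt{b|R'|}$ for all such $R'$. Identify $R$ with the unit square by scaling the axes. Let $g$ be the step function on that square whose integral over each child $R'$ is $n(R')/\sqrt{b|R|}$.

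All cells will have $b|R|\ge K^\eta$. They will be cut only when $N(R)=(1+o(1))b|R|$, a property that persists through $O(\ell)$ regular steps. Given earlier steps, the points in $R$ are independent and uniform. This gives two facts, both conditional on earlier steps.

**(F1)** By Bernstein's inequality, a given $R'$ violates regularity with probability at most $2K^{-20}$. A step with $\ell^{O(1)}$ children fails to be calm with negligible probability.

**(F2)** Suppose the grid is fixed, and write $g=\sum g_re_r$ in an orthonormal basis of its mean-zero step functions. Each $g_r$ is the sum of $e_r$ over the points, divided by $\sqrt{b|R|}$. So the $g_r$ are centered and uncorrelated, with variances $1+o(1)$ and bounded fourth moments. Consequently $\hat g_r=g_r\mathbf 1\{\text{calm}\}$ is $O(\ell^{1/10})$, has negligible mean, and satisfies $\mathbb E\hat g_r\hat g_{r'}=\mathbf 1\{r=r'\}+o(1)$.

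### A.2 The Energy of One Step

For a mean-zero step function $g$ on the unit square, let $\bar g(y)=\int_0^1g(x,y)\,dx$ and

$$F^0(g)(x,y)=\Big(\int_0^x(g(x',y)-\bar g(y))\,dx',\ \int_0^y\bar g(y')\,dy'\Big).$$

This field has divergence $g$, is affine on each child, and has zero normal component on the boundary. Write $A[v]=v^{\mathsf T}Av$ and $\nabla^\perp=(-\partial_y,\partial_x)$.

**Lemma 4** *Fix $\gamma>0$ and a compact set of positive definite $2\times2$ matrices. Let $M$ be a sufficiently large power of two, and take the grid $M\times M$, $2M\times M/2$, or $M/2\times2M$. For each $A$ in the set there are smooth functions $u_r,\chi_r$, compactly supported in the open square and drawn from a finite collection, such that*

$$\sum_r\Big(\int e_ru_r-\frac12\int A[\nabla u_r]\Big)\ge(1-\gamma)\frac{\ln M}{4\pi\sqrt{\det A}},\tag{5}$$

*and the fields $F_r=F^0(e_r)+\nabla^\perp\chi_r$ satisfy*

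$$\sum_r\int A[F_r]\le(1+\gamma)\frac{\sqrt{\det A}\,\ln M}{2\pi}.\tag{6}$$

*Proof.* By Weyl's law, the $i$th positive Dirichlet or Neumann eigenvalue of the Laplacian on a parallelogram $\Omega$ is asymptotic to $4\pi i/|\Omega|$ (Courant and Hilbert 1953, Chapter VI). After a linear change of variables, the corresponding eigenvalues of $\mathcal L_A=-\operatorname{div}(A\nabla)$ on the unit square satisfy $\mu_i\sim4\pi i\sqrt{\det A}$. First fix $A$.

For (5), let $f_i$ be the orthonormal Dirichlet eigenfunctions and $\Pi$ the projection onto the span of the $e_r$. The supremum of the left side is

$$\frac12\sum_r\langle e_r,\mathcal L_A^{-1}e_r\rangle=\frac12\sum_i\frac{\|\Pi f_i\|^2}{\mu_i}.$$

Poincaré's inequality on the children gives $\|\Pi f_i\|^2\ge1-O(\mu_i/M^2)-(\int f_i)^2$. Also $\sum_i(\int f_i)^2\le1$. The terms with $i\le M^2$ therefore contribute at least $\frac12\sum_{i\le M^2}\mu_i^{-1}-O(1)$, which proves (5).

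For (6), use the Neumann operator $\mathcal L=\mathcal L_{A^{-1}}$. The field $F_r^*=-A^{-1}\nabla\mathcal L^{-1}e_r$ has divergence $e_r$, zero normal trace, and energy $\int A[F_r^*]=\langle e_r,\mathcal L^{-1}e_r\rangle$. The sum of these energies is at most the sum of the $M^2-1$ largest eigenvalues of $\mathcal L^{-1}$. That sum is asymptotic to $\sqrt{\det A}\ln M/(2\pi)$.

The difference $F_r^*-F^0(e_r)$, extended by zero, is divergence-free in the plane. It is therefore $\nabla^\perp$ of a function in $H_0^1$ of the square. Approximating that function by a smooth compactly supported one gives (6).

Finally, cover the compact set by finitely many sets $\{A:(1-\gamma')A'\preceq A\preceq A'\}$ with $\gamma'$ small. The functions chosen for $A'$ with accuracy $\gamma'$ work throughout its set. ∎

## Appendix B: Proof of Lemma 1

Let $\beta=c/b=H(z)/(1+\theta)$. Since $L,S,U\ge0$, we may use the limiting values of $z$ and $\theta$ in $\lambda$, $\beta$, and the potential below, at a cost of $o(a)$ per slot. Write $H=H(z)$.

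**Step 1: Duality.** Suppose that $\psi$ satisfies

$$-1\le\partial_x\psi\le\lambda,\qquad\partial_y\psi\ge0,\qquad\psi(x,0)=0,\qquad\psi(x,1)=\beta.\tag{7}$$

Let $\psi_k(x)$ be its average over row $k$. A served vessel satisfies

$$b\big(\psi_{k_i}(B_i/b)-\psi_{k(t_i)}(t_i/b)\big)\le(t_i-B_i)^++\lambda(B_i-t_i)^+.$$

Since $0\le\psi\le\beta$, every schedule satisfies

$$L+\lambda S+cU\ge b\sum_i\psi_{k_i}(B_i/b)-b\sum_t\psi_{k(t)}(t/b).$$

Our $\psi$ will depend only on the rows and horizontal coordinates of the points. In expectation, the first sum is thus the sum of $\psi$ over the points, up to $O(T/b)$. By periodicity, the second sum is $b\int\psi+O(TD/b)$. Define the centered noise $\xi=(N-\rho b\,\mathrm{Leb})/a$. As $(1-\rho)b=\theta a$,

$$\frac{\mathbb E\min\{L+\lambda S+cU\}}{aT}\ge\frac bT\,\mathbb E\Big(\int\psi\,d\xi-\theta\int\psi\Big)-o(1).\tag{8}$$

**Step 2: A value function.** For $p\in(-1,\lambda)\times(0,\infty)$ and $s>0$, put

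$$I(p_1)=(1+\lambda)\,\varphi\Big(\Phi^{-1}\Big(\frac{1+p_1}{1+\lambda}\Big)\Big),\qquad W(p,s)=2\sqrt{s\,p_2\,I(p_1)}.$$

The function $I$ is a rescaled Gaussian isoperimetric profile (see Bobkov 1997). It satisfies $II''=-1$ and $I(0)=H$. Differentiation shows that the Hessian of $W$ in $p$ is negative definite, and that

$$\det\nabla^2W=\frac s{2p_2I(p_1)},\qquad\partial_sW=\frac1{\sqrt{2\det\nabla^2W}}.\tag{9}$$

**Step 3: The potential.** Start from

$$\psi^0(x,y)=\int_0^y\frac{H\,dy'}{(1+\theta(1-y'))^2},$$

which satisfies (7). Fix small $\delta,\gamma>0$ and then a large $M$. Put $\tau=\ln M/\ell$ and $s_j=1-j\tau$. Let $M^J$ be the largest power of $M$ not exceeding $K/\ell$. Tile $[0,T/b]\times[0,1]$ from its lower left corner by *root* squares of side $M^J/K$. As $T\to\infty$, the uncovered fraction is at most $1/\ell$.

A square of generation $j$ is *active* if all of the following hold:

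- Its root $Q$ has $|N(Q)-\rho b|Q||\le\ell^{1/10}\sqrt{b|Q|}$, and the steps in all its ancestors were calm.
- We have $s_j\ge\delta$.
- The current gradient $p$ at its center has $I(p_1)\ge\delta$ and $\delta\le p_2\le1/\delta$.

Only active squares are cut. In an active square $R$ of side $d$, make an $M\times M$ step. Apply (5) with $A=-\nabla^2W(p,s_j)$, and add to the potential

$$u^R=d\,(\kappa\ell)^{-1/2}\sum_r\hat g_ru_r,$$

read in the coordinates of $R$. The condition $s_j\ge\delta$ ensures that the children's heights are whole numbers of rows.

Each step changes the gradient by $O(\ell^{-2/5})$. The oscillation of that change over a descendant shrinks by a factor $M$ per generation. Hence the gradient on an active square, before and after its step, is $p+o(1)$. The final potential $\psi$ therefore satisfies (7). Also $\psi-\psi^0=o(1)$ uniformly.

**Step 4: The gain.** Condition on the steps before $R$. Given also the children's counts, the mean density of $\xi$ on $R$ is

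$$\frac{g}{d\sqrt{\kappa\ell}}+\frac{N(R)/d^2-\rho b}{a}.$$

The second term is already known, and calmness makes it $O(\ell^{-2/5}/d)$. By (F2), its contribution to $\mathbb E\int u^Rd\xi$ is a negligible multiple of $d^2$. Thus

$$\frac1{|R|}\mathbb E\int u^R\,d\xi=\frac1{\kappa\ell}\sum_r\int e_ru_r+o(\tau).\tag{10}$$

Choose an independent uniform location in the root, and let $P_j$ be the gradient there after $j$ generations. Condition on the earlier steps and on the active square containing the location. Taylor's formula and (F2) give

$$\mathbb E\big[W(P_{j+1},s_{j+1})-W(P_j,s_j)\big]=-\tau\partial_sW(p,s_j)-\frac1{2\kappa\ell}\sum_r\int A[\nabla u_r]+o(\tau).\tag{11}$$

Since $4\pi\kappa=\sqrt2$, equations (5) and (9) show that the sum of (10) and (11) is at least $-\gamma\tau\partial_sW-o(\tau)$. Sum up to the first inactive generation $\nu$. This gives

$$\frac1{|Q|}\mathbb E\int_Q(\psi-\psi^0)\,d\xi\ge\mathbb EW(P_0,1)-\mathbb EW(P_\nu,s_\nu)-C(\delta)\gamma-o(1).$$

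Except with negligible probability, stopping is caused by one of the inequalities involving $\delta$. In each of those cases $W(P_\nu,s_\nu)\le C\sqrt\delta\,(1+P_{\nu,2})$, with $C$ independent of $\delta$. The perturbations vanish on the boundary of $Q$, so $\mathbb EP_{\nu,2}=\mathbb EP_{0,2}=O(1)$. Choosing $\delta$ and then $\gamma$ makes both losses arbitrarily small.

Finally, $\mathbb E\int\psi^0d\xi=0$. Put $v(y)=1+\theta(1-y)$. Up to an arbitrarily small loss, the right side of (8) is at least

$$\int_0^1\Big(\frac{2H}{v(y)}-\frac{\theta(1-y)H}{v(y)^2}\Big)dy=\frac{H\sigma}a+\beta.$$

Since $a\beta=c\varepsilon$, the lemma follows. ∎

## Appendix C: Proof of Lemma 2

Restrict the flow on each arc to lie between the floor and the ceiling of its value in $f$. The resulting flow polytope is integral, and $L(\cdot)$ and $U(\cdot)$ are linear on it. So $f$ is a mixture of integral flows with the same mean $L$ and $U$, and a minimum-cost integral flow costs no more than $f$. Each of these flows has total leftward flow at most $m$ between any two consecutive slots.

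Take such an integral flow and orient its horizontal arcs by sign. Treat each vessel as a unit source and each slot as a unit sink. Split the outside node into a source below level $1$ and a sink above level $K$. Decompose the flow into unit paths and cycles.

Refuse each vessel whose path ends outside. Give every other vessel the slot at the end of its path. Paths never descend, so that slot is deep enough. A late vessel crosses every boundary between $B_i$ and $t_i$ to the right, and an early vessel crosses every such boundary to the left. The bounds on tardiness and anchorage use follow. ∎

## Appendix D: Proof of Lemma 3

We construct a vector field with nonnegative vertical component and take its fluxes as the flow. Fix $z'>\lim z$ and a small $\iota>0$. Define

$$v^0_2(y)=1-\iota+\theta(1-y),\qquad v^0_1(y)=\frac{z'}{v^0_2(y)},\qquad m_\pm=G(\pm z')\int_0^1\frac{dy}{v_2^0(y)}+\iota.$$

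By choosing $z'$ and then $\iota$, we can make $\lim m_-<\lim m/a$, with $\lim m_+$ arbitrarily close to $\lim\sigma G(z)/a$. It therefore suffices to prove the lemma with $am_+$ in place of $\sigma G(z)$.

### D.1 The Block and Its Roots

Choose a multiple $t_0$ of $D$ such that $\omega=t_0/b$ lies in $[K^{-1-\eta},2K^{-1-\eta}]$. Divide each row into *pixels* of width $\omega$. The block is $[0,n]\times[0,\bar y]$, where $n\in[\sqrt\ell,2\sqrt\ell)$ and $\bar y\in[1,2)$ are chosen so that $n/\omega$ and $K\bar y$ are powers of two. Put $T_0=bn$. Extend the Poisson process above $y=1$ by auxiliary points. The field above $y=1$ will be discarded.

A step in a cell of width $w$ and height $h$ adds an *increment*

$$\Delta=(\kappa\ell)^{-1/2}\big(\sqrt{w/h}\,F^{(1)},\ \sqrt{h/w}\,F^{(2)}\big),\tag{12}$$

where $F=(F^{(1)},F^{(2)})$ is a field on the unit square with divergence $g$ and zero normal component. Extended by zero, $\Delta$ has divergence equal to the point density of the child minus that of the parent, divided by $a$.

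The *basic increment* uses $F=F^0(g)$. If the step is regular and its grid has $n_y$ horizontal strips, the definition of $F^0$ gives

$$|\Delta_2|\le30\sqrt{h/w},\qquad|\Delta_1|\le60\sqrt{n_yw/h}.\tag{13}$$

For a calm step these bounds improve by a factor $\ell^{-2/5}$.

Begin with $2\times2$ steps until the height is at most $\ell^{-12}$. Then cut each cell that meets $\{y<1\}$ into equal columns, called *roots*. Choose their number as a power of two so that

$$(v_2^Q)^2w/h\in[q_0,2q_0),\qquad q_0=10^8,$$

where $v^Q$ is the value of $v^0$ at the center of the root $Q$. All these *initial steps* use basic increments.

### D.2 The Field Inside a Root

For $v_2,s>0$, define

$$V(v,s)=\frac s{v_2}G(\zeta),\qquad\zeta=\frac{v_1v_2}s.$$

Then $V\ge v_1^+$, and differentiation gives

$$\partial_sV=\frac{\varphi(\zeta)}{v_2},\qquad\nabla^2V[\Delta]=\frac{s\varphi(\zeta)}{v_2}\Big\{\Big(\frac{v_2\Delta_1}s+\frac{\zeta\Delta_2}{v_2}\Big)^2+2\Big(\frac{\Delta_2}{v_2}\Big)^2\Big\}.\tag{14}$$

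Fix small $\delta,\gamma>0$. Choose $\zeta_0$ so that $\varphi(\zeta)(1+|\zeta|)^2\le\gamma$ for $|\zeta|\ge\zeta_0$. Let $\hat\zeta$ be the point of $[-\zeta_0,\zeta_0]$ nearest to $\zeta$. Define the quadratic forms

$$A_{q,s,\zeta}[F]=\Big(\frac{\sqrt q\,F^{(1)}}s+\frac{\zeta F^{(2)}}{\sqrt q}\Big)^2+\frac{2(F^{(2)})^2}q,\qquad\det A_{q,s,\zeta}=\frac2{s^2}.$$

Choose $M$ so that $\ln M/\ln(M/2)\le1+\delta$ and Lemma 4 applies to these forms for $q\in[q_0/5,5q_0]$, $s\in[\delta,1+2\delta]$, and $|\zeta|\le\zeta_0$. Put $\tau=\ln M/\ell$ and $s_j=1+2\delta-j\tau$.

In a root $Q$, start from the field $X=v^Q$. If $|N(Q)/(b|Q|)-1|>1/\ell$, do nothing more. Otherwise declare $Q$ active and apply the following rules. Throughout, an irregular step adds nothing and ends all work in its cell. Thus $X$ depends only on the points in $Q$.

**Active cells.** Let $v$ be the current value of $X$ at the center of an active cell of generation $j$. Put $q=v_2^2w/h$ and $\zeta=v_1v_2/s_j$.

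1. If $q<q_0$, cut the cell into $M/2$ columns and $2M$ strips. Otherwise use $2M$ columns and $M/2$ strips.
2. If the step is calm, add (12) with $F=\sum g_rF_r$, where the $F_r$ satisfy (6) for $A_{q,s_j,\hat\zeta}$. If it is regular but not calm, add the basic increment.
3. A child is active if the step was calm, its central value of $X_2$ lies in $[1/\ell,\ell]$, and it is at least $2M$ rows high. Finish every other child as follows.

**Finishing.** Use basic increments in three stages.

(a) Cut the cell into $2^{\lceil2\log_2\ell\rceil}$ horizontal strips, or into single rows if it has fewer rows than that.

(b) Make $2\times2$ steps until each cell is one row high.

(c) Cut each cell into pixels.

**Lemma 5** *The parameters $\delta,\gamma,M$ can be chosen so that the following hold in every root for large $K$. We have $X_2>0$ and $|X_1|\le\ell^4$. Along a horizontal segment within a pixel, $X_1$ varies by $o(1)$. At an independent uniform location in $Q$,*

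$$\mathbb EX_1^\pm\le G(\pm z')/v_2^Q+\iota.$$

*Proof.* A root in which nothing is done satisfies all the claims, so assume that $Q$ is active.

*Pathwise bounds.* In a calm active step, $v_2\Delta_1$ and $\Delta_2/v_2$ are $O(\ell^{-2/5})$. So are their Lipschitz constants on each child, in that child's coordinates. These constants shrink by a factor of at least $M/2$ in each later active generation. By induction, on an active cell both before and after a calm step,

$$v_2|X_1-v_1|+|X_2/v_2-1|=O(\ell^{-2/5}).\tag{15}$$

Rule 1 multiplies $w/h$ by $4$ when $q<q_0$ and by $1/4$ otherwise. By (15), $q$ stays in $[q_0/5,5q_0]$. Each active step divides the height by at least $M/2$, so $s_j\ge\delta$ throughout. Before stage (c), all widths are at least $\ell^{-2}/K$, which is much larger than $\omega$. All cuts therefore follow pixel boundaries.

Consider a child that is finished, and let $v$ be the central value in its active parent. By (13) and (15), the parent's step and stage (a) each change $X_2$ by at most $v_2/100$. Stage (b) has at most $2\ell$ generations, each changing $X_2$ by at most $v_2/(100\ell)$. Stage (c) leaves $X_2$ unchanged. Hence $X_2>0$.

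All aspect ratios $w/h$ are $O(\ell^4)$, so each of the $O(\ell)$ horizontal increments at a location is $O(\ell^2)$. The increment of stage (a) has no horizontal part. Hence $|X_1|\le\ell^4$.

Across a pixel, the increment of stage (c) varies by $O(\sqrt{\omega K})$, by regularity. The other increments vary by $\ell^{O(1)}\omega K$ in total. Both quantities are $o(1)$.

*Moments.* Follow a uniform location through its active cells. Let $Z_j$ be $v^Q$ plus the increments there from the calm steps among the first $j$ active steps. Let $\nu$ be the number of active steps. Condition on the earlier steps and on the current active cell, in which the location is uniform. By (F2), (6), (12), and $\sqrt2/(2\pi)=2\kappa$, the next increment $\Delta$ of $Z$ satisfies

$$\mathbb E\Big\{\Big(\frac{v_2\Delta_1}{s_j}+\frac{\hat\zeta\Delta_2}{v_2}\Big)^2+2\Big(\frac{\Delta_2}{v_2}\Big)^2\Big\}\le(1+\gamma+o(1))\frac{2\tau}{s_j}.\tag{16}$$

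Its mean is negligible even when the location is given. In particular, $\mathbb E(\Delta_2/v_2)^2\le2\tau/\delta$. For $\alpha\in\{-1,-10,10\}$, Taylor's formula shows that each generation multiplies $\mathbb EZ_{j\wedge\nu,2}^\alpha$ by at most $1+C_\alpha\tau/\delta$. Since $\nu\tau\le2$,

$$\mathbb EZ_{j\wedge\nu,2}^\alpha\le C(\delta)\quad\text{for all }j,\tag{17}$$

with a constant independent of $\gamma$ and $M$.

*Cost.* Replacing $\hat\zeta$ by $\zeta$ multiplies the form in (16) by at most $(1+|\zeta-\hat\zeta|)^2$. The functions $\varphi(\zeta)$, $\zeta\varphi(\zeta)$, and $\zeta^2\varphi(\zeta)$ change by $o(1)$ uniformly when $\zeta$ becomes $(1+o(1))\zeta+o(1)$. By (15), we may therefore evaluate the second derivatives and the $s$-derivative in Taylor's formula at $(v,s_j)$, with expected error $o(\tau)/v_2$. Equations (14) and (16) give, conditionally,

$$\mathbb E\big[V(Z_{j+1},s_{j+1})-V(Z_j,s_j)\big]\le\frac\tau{v_2}\Big\{\varphi(\zeta)\big[(1+\gamma)(1+|\zeta-\hat\zeta|)^2-1\big]+o(1)\Big\}\le\frac{3\gamma\tau}{v_2}.$$

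Summing and using (17), we obtain

$$\mathbb EZ_{\nu,1}^+\le V(v^Q,1+2\delta)+C(\delta)\gamma,\qquad\mathbb EZ_{\nu,1}=v_1^Q+o(1).\tag{18}$$

It remains to compare $X_1$ with $Z_{\nu,1}$. By (F1) and (17), the probability of meeting a non-calm active step or leaving $[1/\ell,\ell]$ is $O(\ell^{-10})$. These cases contribute $o(1)$, because both quantities are at most $\ell^4$ in absolute value.

In all other cases the finished cell has fewer than $2M$ rows. Only stage (c) then changes $X_1$, and its increment has conditional second moment $O(1/(\ell v_2^2))$. Hence $\mathbb E|X_1-Z_{\nu,1}|=o(1)$ by (17).

Finally, $V(v^Q,1)=G(z')/v_2^Q$ and $V(v^Q,1)-v_1^Q=G(-z')/v_2^Q$. Choosing $\delta$ and then $\gamma$ in (18) proves the lemma. ∎

### D.3 Meeting the Anchorage Limit at Every Time

Join the two ends of the block to form a cylinder. Carry out the construction, on the same points, for each of the $n/\omega\le K^2$ cyclic shifts of the grid by whole pixels. Call the outcome *good* if the following hold:

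- Every step in every shift is regular.
- The total count $N_0$ is within $10\sqrt{\ell bn\bar y}$ of its mean.
- In every pixel, the count in each initial sequence of slots is within $10\sqrt{\ell t_0/K}$ of its mean.

There are $O(K^3)$ pixels, so regularity involves $O(K^{12})$ triples of shift, cell, and rectangle. By (F1), Bernstein's inequality, and its maximal form, the outcome is good with probability $1-O(K^{-8})$. In a good outcome every root is active.

For each shift, add all its increments to the field

$$v^0(y)+\Big(0,\ \ell^{-1/5}+\frac ya\Big(\frac{N_0}{n\bar y}-\rho b\Big)\Big).$$

Let $J$ be the average of the resulting fields over the shifts. In a good outcome, the divergences telescope on $\{y\le1\}$ to

$$\operatorname{div}J=(\text{point density of the pixel}-b)/a.\tag{19}$$

The initial steps span $O(\ln\ell)$ generations and have $w/h$ of order $\sqrt\ell$. By (13), their vertical increments total $O(\ell^{-1/4}\ln\ell)$. The term involving $N_0$ is $O(\ell^{-1/4})$, and $v^0-v^Q=O(\ell^{-12})$ on each root. Since $X_2>0$, we conclude that $J_2\ge0$.

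The horizontal increments of the initial steps total $O(\ell^{1/4}\ln\ell)$, so $|J_1|\le2\ell^4$. They total $o(1)$ for any shift whose initial steps are all calm. By (F1) and Markov's inequality, the other shifts form a fraction at most $\ell^{-2}$, except with negligible probability. Outside that event, the initial steps contribute $o(1)$ to $J_1$ uniformly.

Fix a shift and a coordinate $x$. The integral $\int_0^1X_1^-(x,y)\,dy$ is a sum of independent contributions from roots. The sum of their squared ranges is at most $2\ell^{-4}$. By Hoeffding's inequality, the integral exceeds its mean by $1/\ell$ with probability at most $e^{-\ell^2}$. Take a union bound over all shifts and the midpoints of all pixel columns. Lemma 5 extends the resulting bound to every $x$, with error $o(1)$.

As the shift varies, a fixed $x$ visits each pixel column of the roots equally often. By Lemma 5, the means of $\int_0^1X_1^\pm(x,y)\,dy$ therefore average to at most $m_\pm+o(1)$. Positive and negative parts are convex. Thus, in good outcomes outside an event of negligible probability,

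$$\sup_x\int_0^1J_1^-(x,y)\,dy\le m_-+o(1).\tag{20}$$

On that exceptional event, add the constant field $(2\ell^4,0)$ to $J$. Now (19), (20), and $J_2\ge0$ hold in every good outcome. Uniformly in $x$, we also have

$$\mathbb E\Big[\mathbf 1\{\text{good}\}\int_0^1J_1^+(x,y)\,dy\Big]\le m_++o(1).\tag{21}$$

### D.4 The Network Flow

In a good outcome, give each arc $a$ times the flux of $J$ across the corresponding side of its box. By (19), the net outflow at $(t,k)$ is $N(\text{pixel})/t_0-1/K$.

The differences between the required supplies and these outflows sum to zero over each pixel. Their partial sums are at most $20\sqrt{\ell t_0/K}+D/K$ in absolute value. Add these partial sums to the horizontal arcs. All supplies are now met. At each slot boundary, the total change over the $K$ rows is at most

$$20\sqrt{\ell b\omega K}+D=o(a).$$

Since $K=o(a)$ and $\lim m_-<\lim m/a$, inequality (20) gives admissibility. By (21), good outcomes contribute at most $(am_++o(a))T_0$ to $\mathbb EL(f)$.

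By conservation, the flow leaving level $K$ upward is $an(1-\iota+o(1))$ plus the number of vessels minus its mean. The last difference has expected absolute value $O(\sqrt{bn})=o(an)$.

Now cut the cylinder open. Send flow that would leave through the cut upward to the outside node, and supply flow that would enter through it from below. By (20) and (21), this adds $O(a)=o(an)$ to $\mathbb EU(f)$. As $an=\varepsilon T_0$, good outcomes contribute at most $(1-\iota+o(1))\varepsilon T_0$ to $\mathbb EU(f)$.

In an outcome that is not good, serve each class in order of planned slot, using only slots of its own level and never entering early. Refuse the vessels left at the end. This gives an admissible flow with $L(f)\le T_0Q^*$ and $U(f)\le Q^*$, where $Q^*$ is the largest total backlog.

The backlog of a class is at most twice the largest absolute partial sum of its supplies. Doob's inequality gives

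$$\|Q^*\|_2=O\big(\sqrt{T_0K}+|1-\rho|T_0+D\big)=O(Ka).$$

By the Cauchy–Schwarz inequality, $\mathbb E[Q^*\mathbf 1\{\text{not good}\}]=O(aK^{-3})$. These outcomes therefore affect neither bound.

Finally, average the flow over the auxiliary randomness, keeping the berth plan fixed. By convexity, this preserves admissibility and both bounds. ∎
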